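# A Superpolynomial Gap between DNNF Encodings of Strict and Non-Strict Pseudo-Boolean Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-Boolean (PB) constraint compares a weighted sum of Boolean variables with a threshold. Some PB-constraints are known to need exponential size in decomposable negation normal form (DNNF). We ask whether, for fixed weights and threshold, the DNNF size can depend superpolynomially on the comparison operator, and we prove that it can. We construct constraints on $n$ variables, with weights of polynomial bit length, that have polynomial-size DNNFs for $<$ and $>$ but require size $n^{\Omega(\sqrt{\log n})}$ for $\le$ and $\ge$. The same construction gives knapsack polytopes whose extension complexity goes from polynomial to superpolynomial when the capacity grows by one. In contrast, the four operators give polynomially related sizes in OBDD, FBDD, decision-DNNF, uncompressed SDD and structured DNNF.

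## 1 Introduction

A PB-constraint has the form $\sum_{i=1}^n w_ix_i \ \mathrm{op}\ \theta$, where the $x_i$ are $0/1$ variables, the $w_i$ and $\theta$ are integers, and op is one of $<,\le,\ge,>$. Such a constraint is often compiled into a decision diagram or a DNNF before being translated to CNF, because these forms yield encodings that propagate well [1, 10]. The size of the compiled form then governs the size of the encoding.

This size can be large. Ordered binary decision diagrams (OBDDs) may need size $2^{\Omega(\sqrt n)}$ [8, 1], and de Colnet [7] proved the same bound for DNNF. His proof keeps the weights of the earlier examples and changes the threshold. It then works only with the *threshold models*, the assignments of weight exactly $\theta$. Lower bounds on the extension complexity of knapsack polytopes also work with these assignments. Such bounds go back to Pokutta and Van Vyve [13] and have recently reached $2^{\Omega(n)}$ [15].

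The threshold models are exactly what is lost when $\ge$ is replaced by $>$. Can they carry all the difficulty of a constraint? More generally, does the DNNF size of a PB-constraint depend on its operator?

There are reasons to expect that it does not. For OBDDs the operator is almost irrelevant. Moreover, by a theorem of Peled and Simeone [12], a PB-constraint and its negation have polynomially related DNF sizes. Our main result is that DNNF behaves differently.

**Theorem 1.** *For infinitely many $n$ there are positive integers $w_1,\dots,w_n,\theta$, each with $n^{O(1)}$ bits, such that*

- *the constraints $\sum w_ix_i<\theta$ and $\sum w_ix_i>\theta$ have DNNFs of size $n^{O(1)}$;*
- *every DNNF for $\sum w_ix_i\le\theta$, for $\sum w_ix_i\ge\theta$ or for $\sum w_ix_i=\theta$ has size $n^{\Omega(\sqrt{\log n})}$.*

Thus moving a threshold by one can cause a superpolynomial blow-up, and so can negating a single PB-constraint. For arbitrary Boolean functions, negation is known to cause an exponential blow-up, even starting from a deterministic DNNF [2]. The functions used there are not PB-constraints, and the worst-case bounds above do not compare constraints with the same weights. We know of no earlier superpolynomial gap between operators.

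The next statement shows that the operators $<$, $=$ and $>$ are completely independent.

**Corollary 1.** *For every $A\subseteq\{<,=,>\}$ there is a family of weights and thresholds whose DNNF size is polynomial for the operators in $A$ and $n^{\Omega(\sqrt{\log n})}$ for those in $\{<,=,>\}\setminus A$.*

The gap also appears in linear programming. The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it.

**Corollary 2.** *For the weights and thresholds constructed for Theorem 1, the knapsack polytope $\mathrm{conv}\{\mathbf x\in\{0,1\}^n:\sum w_ix_i\le b\}$ has extension complexity $n^{O(1)}$ when $b=\theta-1$, and $n^{\Omega(\sqrt{\log n})}$ when $b=\theta$.*

Finally, we show that no such gap exists in several standard sublanguages of DNNF.

**Theorem 2.** *Let $\mathcal L$ be OBDD, FBDD, decision-DNNF, SDD (not required to be compressed) or structured DNNF. Fix $n$ positive weights and a threshold. If the constraint has size $s$ in $\mathcal L$ for one of the operators $<,\le,\ge,>$, then it has size $(ns)^{O(1)}$ in $\mathcal L$ for all four.*

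It follows that the strict constraints of Theorem 1 need size $n^{\Omega(\sqrt{\log n})}$ in all five languages. So DNNF is superpolynomially more succinct than each of them even on single PB-constraints. We do not know whether the gap in Theorem 1 can be made exponential, nor whether there is a gap for deterministic DNNF.

## 2 Preliminaries

**Conventions of notation.** We write $[m]$ for $\{1,\dots,m\}$. Assignments to a set $X$ of $n$ variables are written in bold. Given a partition $(X_1,X_2)$ of $X$, the assignment $(\mathbf x_1,\mathbf y_2)$ agrees with $\mathbf x$ on $X_1$ and with $\mathbf y$ on $X_2$. A *subfunction* of a Boolean function is obtained by fixing some of its variables.

**Pseudo-Boolean constraints.** Weights are positive integers, and $w(\mathbf x)=\sum_i w_ix_i$. When the weights and the threshold are understood, $f_{\mathrm{op}}$ is the function whose models are the $\mathbf x$ with $w(\mathbf x)\ \mathrm{op}\ \theta$. We also allow op to be $=$.

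**Decomposable NNF.** We consider circuits with fanin-2 AND and OR gates whose inputs are literals or constants. For a gate $\gamma$, let $\mathrm{var}(\gamma)$ be the set of variables below it. The circuit is a *DNNF* if the two inputs of each AND gate have disjoint variable sets. Its size is its number of gates, inputs included, and $\mathrm{size}(f)$ is the least size of a DNNF for $f$. Passing to a subfunction does not increase this size.

We call a DNNF *smooth* if it has no constants, mentions all variables, and the two inputs of each OR gate have the same variable set. A satisfiable DNNF of size $s$ can be made smooth in size $O(ns)$, by propagating constants and adding factors $x\vee\neg x$ [6].

**Certificates and rectangles.** A *certificate* of a smooth DNNF is obtained by starting at the output and keeping both inputs of each AND gate reached and one input of each OR gate reached. It is a tree with exactly one literal for each variable. The assignments described by certificates are exactly the models.

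A *rectangle* with respect to $(X_1,X_2)$ is a set $R$ of assignments such that $\mathbf x,\mathbf y\in R$ implies $(\mathbf x_1,\mathbf y_2)\in R$. Two certificates through a gate $\gamma$ can exchange their subtrees at $\gamma$. Hence the models that have a certificate through $\gamma$ form a rectangle $R_\gamma$ with respect to $(\mathrm{var}(\gamma),X\setminus\mathrm{var}(\gamma))$. This observation is due to Bova, Capelli, Mengel and Slivovsky [3].

## 3 Isolating and Removing Threshold Models

We first show that it suffices to prove the lower bound for $f_=$. The lemma also shows that a strict constraint is never much harder than its non-strict version. It is a variant of Darwiche's minimisation procedure [6], and a circuit counterpart of [7, Lemma 1].

**Lemma 1.** *Both $\mathrm{size}(f_=)$ and $\mathrm{size}(f_>)$ are $O(n\cdot\mathrm{size}(f_\ge))$. Both $\mathrm{size}(f_=)$ and $\mathrm{size}(f_<)$ are $O(n\cdot\mathrm{size}(f_\le))$.*

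*Proof.* If there is no threshold model, there is nothing to prove. Otherwise take a smooth DNNF for $f_\ge$. For each gate $\gamma$, seen as a function of $\mathrm{var}(\gamma)$, we add a gate $\gamma^0$ accepting its models of minimum weight and a gate $\gamma^+$ accepting its other models.

- If $\gamma$ is a literal, then $\gamma^0=\gamma$ and $\gamma^+=0$.
- If $\gamma=\gamma_1\wedge\gamma_2$, then $\gamma^0=\gamma_1^0\wedge\gamma_2^0$ and $\gamma^+=(\gamma_1^+\wedge\gamma_2)\vee(\gamma_1\wedge\gamma_2^+)$.
- If $\gamma=\gamma_1\vee\gamma_2$ and both inputs have the same minimum weight, then $\gamma^0=\gamma_1^0\vee\gamma_2^0$ and $\gamma^+=\gamma_1^+\vee\gamma_2^+$.
- If $\gamma=\gamma_1\vee\gamma_2$ and, say, $\gamma_1$ has the smaller minimum weight, then $\gamma^0=\gamma_1^0$ and $\gamma^+=\gamma_1^+\vee\gamma_2$.

The new AND gates are decomposable, and at the output we obtain $f_=$ and $f_>$. For $f_\le$, use maximum weights instead. ∎

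## 4 Reduction to Ordered Systems of Equations

We describe our constraints through systems of equations over finite domains. A *cell* is a variable with a finite set of at least two *states*, and a *configuration* gives a state to every cell. We use one Boolean variable $x_{u,a}$ for each cell $u$ and each state $a$ of $u$, and $n$ denotes the number of these variables. A configuration is identified with the assignment that sets $x_{u,a}=1$ exactly when $u$ has state $a$.

**Definition 1.** An *ordered system* is a nonempty list $E_1,\dots,E_m$ of equations. Each has the form $\sum_u\varphi_u(\text{state of }u)=0$, where the sum is over at most four cells and the $\varphi_u$ are integer-valued. The *$r$th violation set* $V_r$ consists of the configurations that satisfy $E_1,\dots,E_{r-1}$ but not $E_r$.

**Definition 2.** A set of configurations is a *forest set* if it is defined by a conjunction of conditions on one or two cells each, and the graph joining two cells when they share a condition is a forest.

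We will often split a set of configurations into cases by fixing the states of some cells. Within a case, a condition that mentions a fixed cell can be regarded as a condition on its other cells only.

The next lemma packs the equations into the digits of one weighted sum. This device is classical and also underlies [7, 8, 13]. What we need from it is control of the two strict constraints.

**Lemma 2.** *Suppose that each violation set of an ordered system is a union of at most $J\ge1$ forest sets. Then there are positive weights and a positive threshold such that the models of $f_=$ are the solutions of the system, while $f_<$ and $f_>$ have DNNFs of size $O(mJn^6)$.*

*Proof.* List the affine forms $\sum_a x_{u,a}-1$, one for each cell $u$. After them list the forms $\sum_{u,a}\varphi_u(a)x_{u,a}$ of $E_1,\dots,E_m$. Call the whole list $F_1,\dots,F_L$. Choose an integer $B$ that exceeds, for every form, the sum of the absolute values of its coefficients and constant term. Define the weights and the threshold by

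$$w(\mathbf x)-\theta=\sum_{k=1}^L B^{L-k}F_k(\mathbf x).$$

Since $|F_k(\mathbf x)|\le B-1$, this sum is zero only when all the forms vanish. Otherwise it has the sign of the first nonzero form. This proves the claim about $f_=$. The first nonzero coefficient of each variable is $1$, so the weights are positive. The threshold is a sum of powers of $B$.

A forest set has a DNNF of size $O(n^2)$. To build it, root each tree of the forest. For each cell $u$ and allowed state $a$, let $D_{u,a}$ be the conjunction of

- the term saying that $u$ has state $a$, and
- for each child $v$ of $u$, the disjunction of the $D_{v,b}$ over the allowed states $b$ compatible with $a$.

Take the disjunction over the states of each root, and then the conjunction over the roots.

Now classify the models of $f_>$, or of $f_<$, by their first nonzero form. If it is the form of a cell, the class is a conjunction of conditions "no 1", "exactly one 1" or "at least two 1s" on disjoint sets of variables. It has a DNNF of size $O(n)$. If it is the form of $E_r$, the class is the part of $V_r$ where that form has the required sign. Fixing the states of the cells of $E_r$ writes it as a union of at most $Jn^4$ forest sets. The disjunction of all these DNNFs has the stated size. ∎

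**Example 1.** Take two cells $u,v$ with states $1,2$, and one equation saying that their states agree. With $B=10$, we compare $101x_{u,1}+102x_{u,2}+9x_{v,1}+8x_{v,2}$ with $110$. The two solutions have weight $110$, and the two other configurations have weights $109$ and $111$.

It remains to find an ordered system whose set of solutions is hard although all its violation sets are easy.

## 5 Breakable Bars

Our building block is a system called a *bar*. It forces a group of cells to have the same colour, unless one of its *keys* is open. When a key is open, it falls apart into independent pieces.

Fix an integer $q\ge2$ and call $2^1,\dots,2^q$ the *colours*. For colours $a,b,c,d$,

$$a+b=c+d\quad\text{implies}\quad \{a,b\}=\{c,d\}\text{ as multisets.}\tag{1}$$

**Definition 3.** Let $t\ge2$ and $M\ge1$. Let $u_1,\dots,u_t$ be cells, called *terminals*, where the state of $u_i$ determines a colour $z_i$ and bits $\lambda_{i,1},\dots,\lambda_{i,M}$. We say that $u_i$ *locks* the key $h\in[M]$ if $\lambda_{i,h}=1$. A key is *open* if no terminal locks it.

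The *bar* on these terminals has the following *inner cells*:

- $p_{h,j}$ for $h\in[M]$ and $2\le j\le t$, whose state is a colour;
- $y_{h,j}$ for $1\le h<M$ and $2\le j\le t$, whose state is a colour;
- $g_{h,i,j}$ for $h\in[M]$ and distinct $i,j\in[t]$, whose state is a colour together with a bit $e_{h,i,j}$.

The name of an inner cell also denotes its colour. We use the abbreviations $p_{h,1}=y_{0,j}=z_1$ and $y_{M,j}=z_j$. The equations of the bar are, for all $h\in[M]$,

$$e_{h,i,j}\,g_{h,i,j}=\lambda_{i,h}\,z_i\qquad(i\ne j),\tag{L}$$

$$y_{h,j}+z_1=y_{h-1,j}+p_{h,j}\qquad(j\ge2),\tag{C}$$

$$g_{h,i,j}+p_{h,i}=z_i+p_{h,j}\qquad(i\ne j).\tag{G}$$

All equations (L) come first. Then come *rounds* $j=2,\dots,t$. Round $j$ lists the equations (C) for this $j$ by increasing $h$, and then the equations (G) of the cells $g_{h,i,j}$ and $g_{h,j,i}$ with $i<j$.

Each side of (L) depends on one cell, so all equations have the form required by Definition 1. As colours are nonzero, (L) says that $e_{h,i,j}=\lambda_{i,h}$, and that $g_{h,i,j}=z_i$ whenever $u_i$ locks $h$.

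**Example 2.** Let $t=2$ and $M=1$. Equations (C) and (G) give $p_{1,2}=g_{1,1,2}=z_2$ and $g_{1,2,1}=z_1$. If either terminal locks the key, then (L) forces $z_1=z_2$. If the key is open, the two colours are unrelated.

We now describe all solutions. Let $P_0$ be the set of configurations of the bar in which all cells have the same colour and $e_{h,i,j}=\lambda_{i,h}$ throughout. For $k\in[M]$, let $P_k$ be the set of configurations in which the key $k$ is open and

$$
p_{h,j}=\begin{cases}z_j&h=k\\ z_1&h\ne k,\end{cases}\qquad
y_{h,j}=\begin{cases}z_j&h\ge k\\ z_1&h<k,\end{cases}\qquad
(g_{h,i,j},e_{h,i,j})=\begin{cases}(z_j,0)&h=k\\ (z_i,\lambda_{i,h})&h\ne k.\end{cases}\tag{2}
$$

These are forest sets. For $k\ge1$, each inner cell is joined to one terminal and *no two terminals are joined*, because openness of $k$ is a separate condition on each terminal. For $P_0$, each inner cell is again joined to one terminal, and the terminals are joined in a path that enforces equal colours. This path is unnecessary once $z_1$ is fixed.

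**Lemma 3.** *The set of solutions of a bar is $P_0\cup P_1\cup\dots\cup P_M$. A solution with an open key lies in $P_1\cup\dots\cup P_M$.*

*Proof.* Substitution shows that each $P_k$ consists of solutions. Conversely, take a solution and fix $j\ge2$. By (1), each equation (C) leaves two possibilities:

- $p_{h,j}=z_1$ and $y_{h,j}=y_{h-1,j}$, or
- $y_{h-1,j}=z_1$ and $y_{h,j}=p_{h,j}\ne z_1$.

So the sequence $y_{0,j},\dots,y_{M,j}$ starts at $z_1$, changes at most once, and ends at $z_j$. If $z_j=z_1$, then all $p_{h,j}$ and $y_{h,j}$ equal $z_1$. Otherwise they are given by (2) for a unique key $k=k_j$.

If all terminals have the same colour, then (G) and (L) put the solution in $P_0$. Assume now that they do not. Suppose that $z_i\ne z_1$, $z_j\ne z_1$ and $k_i\ne k_j$. Equation (G) with $h=k_j$ reads $g_{h,i,j}+z_1=z_i+z_j$, which contradicts (1). Hence all the keys $k_j$ that are defined equal one key $k$. The formulas (2) for $p$ and $y$ then hold for every $j$, and (G) gives the colours of the cells $g_{h,i,j}$ as in (2).

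If some $u_i$ locked $k$, then (L) would give $z_j=g_{k,i,j}=z_i$ for all $j\ne i$, contrary to our assumption. So $k$ is open, and (L) gives the bits as in (2). The solution lies in $P_k$.

Finally, a member of $P_0$ in which $k$ is open also satisfies (2), so it belongs to $P_k$. ∎

We also need a bar to be easy while its equations are being imposed.

**Lemma 4.** *The configurations satisfying any given initial segment of the equations of a bar form a union of at most $2M^2n^3$ forest sets.*

*Proof.* If the segment contains only equations (L), it joins each inner cell to at most one terminal, and we have a single forest set.

Suppose that its last equation is in round $j$. The segment contains the whole bar on $u_1,\dots,u_{j-1}$. By Lemma 3 we can replace the equations of that smaller bar by the conditions of one of its sets $P_k$, with $M+1$ choices for $k$. (For $j=2$ there is nothing to replace.) Next fix the states of $u_1$ and $u_j$, in at most $n^2$ ways. Finally fix the cells $p_{h,j}$ and $y_{h,j}$ that occur in the equations (C) of the segment. The sequence $y_{0,j},y_{1,j},\dots$ changes at most once and determines the $p_{h,j}$, so this takes at most $Mq\le Mn$ cases.

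Consider one case. As $z_1$ is fixed, the conditions of $P_k$ join no two terminals. Every $p_{h,i}$ with $i<j$ can be replaced by $z_i$ or by the constant $z_1$, according to $h$ and $k$. Therefore an equation (G) of round $j$ is a condition on $u_i$ and on one of $g_{h,i,j}$, $g_{h,j,i}$. The equation (L) of that inner cell mentions only $u_i$ or the fixed cell $u_j$ besides it. Any remaining cell $g_{h,i,i'}$ occurs only in its equation (L). So each inner cell is joined to at most one terminal, and there are no other edges. ∎

## 6 Proof of Theorem 1

We lay $K$ bars across $K$ trees, so that every bar meets every tree. In a solution all keys are locked, and the resulting grid is hard for DNNF. The bars are attached to the trees one after another. They are arranged so that a violation while attaching one bar opens a key in every bar attached before it.

**The trees.** Fix $K\ge2$ and let $q=2^{K^2}$. Start with $K$ roots, said to have level $K+1$. For $\ell=K,K-1,\dots,1$ in turn, give every existing node one new child, of level $\ell$. This produces $K$ trees with $2^K$ nodes each. Every level meets every tree, and

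$$\text{for each }\ell\in[K]\text{, every node of level greater than }\ell\text{ has exactly one child of level }\ell.\tag{3}$$

Each node is a cell. Its state consists of a *value* in $\{0,\dots,q-1\}$ and, unless it is a root, a colour.

**The bars.** For $\ell\in[K]$, the terminals of bar $\ell$ are the nodes of level $\ell$. Its keys are the triples $(u,u',b)$, where $u$ and $u'$ are terminals in the same tree, possibly equal, and $b\in[K^2]$. This key is locked by $u$ when bit $b$ of the value of $u$ is $0$. It is locked by $u'$ when bit $b$ of the value of $u'$ is $1$. No other terminal locks it. Therefore

$$\text{bar }\ell\text{ has an open key}\iff\text{two nodes of level }\ell\text{ in the same tree have different values.}\tag{4}$$

**The system.** List the equations of bars $1,\dots,K$, one bar after another. Then list the *tree equations*, which say that each non-root node has the same value as its parent. List these by increasing level of the child.

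Each bar has at most $M:=K^34^K$ keys and at most $K2^K$ terminals. So there are $2^{O(K)}$ cells and equations, and each cell has between $q$ and $q^2$ states. It follows that

$$\log n=\Theta(K^2)\qquad\text{and}\qquad (M+1)^K=n^{O(1)}.\tag{5}$$

In a solution, the value is constant on each tree. By (4) no key is open, so by Lemma 3 every bar is in its set $P_0$. Conversely, choosing one value for each tree and one colour for each bar determines exactly one solution. There are thus $q^{2K}$ solutions.

**Lemma 5.** *Every violation set of this system is a union of $n^{O(1)}$ forest sets.*

**Lemma 6.** *Every smooth DNNF whose models are the solutions of this system has size at least $q^{K/3}$.*

*Proof of Theorem 1.* Take the weights and threshold given by Lemma 2. There are $n^{O(1)}$ forms, with coefficients of $O(q)=O(n)$ bits, so the weights and threshold can be taken with $n^{O(1)}$ bits. By Lemma 5, the functions $f_<$ and $f_>$ have polynomial-size DNNFs. By Lemma 6, smoothing and (5),

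$$\mathrm{size}(f_=)=\Omega\big(2^{K^3/3}/n\big)=n^{\Omega(\sqrt{\log n})}.$$

Lemma 1 transfers this bound to $f_\le$ and $f_\ge$. ∎

We now prove the two lemmas.

*Proof of Lemma 5.* Suppose first that $E_r$ belongs to bar $\ell$. Choose a set $P_k$ for each earlier bar. Choose a forest set from Lemma 4 for the equations of bar $\ell$ that precede $E_r$. Choose states for the cells of $E_r$ that violate it. Different bars have disjoint cells, so each combination of choices gives a forest set. Their union is $V_r$, and there are at most $(M+1)^K\cdot2M^2n^3\cdot n^4=n^{O(1)}$ of them.

Suppose now that $E_r$ is the tree equation between a node $u$ of level $\ell$ and its parent $u'$. Take a configuration in $V_r$ and a level $\ell'<\ell$. By (3), both $u$ and $u'$ have a child of level $\ell'$. The tree equations of these children precede $E_r$, so the children carry the values of $u$ and $u'$, which differ. By (4), bar $\ell'$ has an open key. By Lemma 3, it is in some $P_k$ with $k\ge1$.

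Accordingly, choose

- two different values for $u$ and $u'$;
- a set $P_k$ for each bar, with $k\ge1$ for every bar $\ell'<\ell$;
- the colour of the first terminal of bar $\ell$.

Consider the configurations that agree with these choices and satisfy the tree equations preceding $E_r$. This gives at most $(M+1)^Kq^3=n^{O(1)}$ sets, whose union is $V_r$.

It remains to see that each is a forest set. Every inner cell has only one neighbour, so a cycle would consist of tree nodes. Take a node of minimum level on the cycle. If its level is at most $\ell$, then it is joined to no node of its own level, and to no node of greater level except possibly its parent. This is impossible on a cycle. So all nodes on the cycle have level greater than $\ell$. But no tree equation between such nodes has been imposed, so they induce a union of disjoint paths. Hence there is no cycle. ∎

*Proof of Lemma 6.* Given a solution $\mathbf x$ and a gate $\gamma$, say that a cell is *inside* $\gamma$ if its unique variable set to $1$ belongs to $\mathrm{var}(\gamma)$, and *outside* otherwise.

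Walk down a certificate of $\mathbf x$, taking at each AND gate an input with the larger number of roots inside. This number is $K$ at the output and at most $1$ at a literal. It is unchanged at OR gates and at most halved at AND gates. So we meet a gate $\gamma$ with at least $K/3$ roots inside and at least $K/3$ roots outside, and $\mathbf x\in R_\gamma$. It suffices to prove that $|R_\gamma|\le q^{2K-K/3}$ for such a gate.

All members of $R_\gamma$ have the same cells inside. Indeed, if a cell were inside for $\mathbf y$ and outside for $\mathbf y'$, then $(\mathbf y_1,\mathbf y'_2)$ would set two variables of that cell to $1$. Consequently, for any $\mathbf y,\mathbf y'\in R_\gamma$, the solution $(\mathbf y_1,\mathbf y'_2)$ takes the states of the inside cells from $\mathbf y$ and the other states from $\mathbf y'$. So a tree with nodes on both sides has the same value throughout $R_\gamma$. Likewise, a bar with terminals on both sides has the same colour throughout $R_\gamma$.

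If every bar has terminals on both sides, then $K$ colours are fixed. Otherwise some bar has all its terminals on one side. This bar meets every tree, and at least $K/3$ trees have their root on the other side, so at least $K/3$ values are fixed. In both cases $|R_\gamma|\le q^{2K-K/3}$. ∎

## 7 Proofs of the Corollaries

*Proof of Corollary 1.* Let $d=w(\mathbf x)-\theta$ be as in Theorem 1, and let $a,b$ be new Boolean variables. Compare the following form with $0$.

| $A$ | form | $A$ | form |
|---|---|---|---|
| $\{<,=,>\}$ | $\sum_i x_i-1$ | $\{>\}$ | $2d+a-1$ |
| $\{<,>\}$ | $d$ | $\{<\}$ | $2d+a$ |
| $\{=,>\}$ | $2d-1$ | $\{=\}$ | $2d+2a-1$ |
| $\{<,=\}$ | $2d+1$ | $\emptyset$ | $d+a+b-1$ |

The first entry gives cardinality constraints. In every other entry, an operator in $A$ gives $f_<$, $f_>$ or the constant $0$. An operator outside $A$ gives a function that has $f_\le$, $f_=$ or $f_\ge$ as a subfunction. ∎

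*Proof of Corollary 2.* For capacity $\theta-1$, the polytope is the convex hull of the models of $f_<$. A smooth DNNF gives an extended formulation of linear size for this hull, by a known flow construction [11, 5]. One unit of flow enters the output. An OR gate divides its incoming flow between its inputs in nonnegative amounts, and an AND gate sends its whole incoming flow to each input. The coordinate $x_i$ is the total flow reaching the literal $x_i$.

Every certificate gives such a flow. Conversely, given a flow, let each OR gate independently pick an input with probability proportional to the flow sent there. Since certificates are trees, induction from the output shows that each gate is used with probability equal to its incoming flow. So $\mathbf x$ is an average of models. This proves the upper bound.

For capacity $\theta$, the convex hull of the solutions of our system is a face. Encode the $K$ values of a solution as $\alpha\in\{0,1\}^{K^3}$ and its $K$ colours as $\beta\in\{0,1\}^{K^3}$, using $K^2$ bits for each value and each colour. All pairs $(\alpha,\beta)$ occur. Every bar meets every tree, so each of $\alpha_i$, $\beta_j$ and $\alpha_i\beta_j$ is a function of the state of one cell. Each is therefore a linear function of $\mathbf x$ on the solutions.

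The valid inequality $\sum_i(\alpha_i+\beta_i-2\alpha_i\beta_i)\ge0$ defines a further face, whose vertices are the solutions with $\alpha=\beta$. The coordinates $\alpha_i\beta_j$ map this face onto the correlation polytope $\mathrm{conv}\{\alpha\alpha^{\top}:\alpha\in\{0,1\}^{K^3}\}$. By Kaibel and Weltge [9], that polytope has extension complexity at least $1.5^{K^3}$. Taking faces and projections does not increase extension complexity, and (5) gives the bound. ∎

## 8 Proof of Theorem 2

We treat the languages in three groups, and use one observation in all of them.

$(\ast)$ *If an assignment to $Y\subseteq X$ turns $f_\ge$ into the subfunction $h$, then it turns $f_>$ either into $h$ or into $h$ without its models of minimum weight.*

Indeed, the models that are lost are those that bring the total weight to exactly $\theta$. The same holds for $f_\le$ and $f_<$, with maximum weight. In the cycle

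$$f_\ge\ \to\ f_>\ \to\ f_\le\ \to\ f_<\ \to\ f_\ge,$$

the first and third steps are covered by $(\ast)$, and the other two are negations.

**OBDD and FBDD.** An FBDD is a binary decision diagram that tests each variable at most once on every path. It is an OBDD if all paths follow one variable order. For negation, exchange the sinks.

For the step from $f_\ge$ to $f_>$, first make every path test every variable, at the cost of a factor $O(n)$ [14]. All paths to a node $v$ now test the same variables and induce the same subfunction of $f_\ge$. By $(\ast)$, they induce at most two subfunctions $h$ of $f_>$. Create a node $(v,h)$ for each, testing the same variable $x$ as $v$. For $c\in\{0,1\}$, its $c$-edge goes to $(v_c,h|_{x=c})$, where $v_c$ is the $c$-successor of $v$. Label each sink $(v,h)$ with the constant $h$. This diagram computes $f_>$, is at most twice as large, and keeps the order of tests. The step from $f_\le$ to $f_<$ is the same.

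**Decision-DNNF.** These circuits have constant leaves, decomposable binary AND nodes, and decision nodes whose variable does not occur below them. They include FBDDs. So it suffices to turn a decision-DNNF of size $s$ for a PB-constraint into an FBDD of size $O(ns)$.

After complementing all variables and adjusting the threshold if necessary, the constraint has operator $\ge$. Replace unsatisfiable nodes by $0$ and delete unreachable nodes. Every remaining internal node computes a subfunction of the constraint. This follows by induction from the root, where at an AND node we fix the variables of one child to a model to obtain the other child. These subfunctions are monotone PB-constraints.

We claim that one child of each AND node computes a conjunction of variables, possibly empty. Any other satisfiable monotone function has a prime implicate with at least two variables, and hence a subfunction $a\vee b$. So if the claim failed, $(a\vee b)\wedge(c\vee d)$ would be a PB-constraint. This is impossible, because its models $1010$ and $0101$ have the same total weight as its non-models $1100$ and $0011$.

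Replace each AND node by a chain that tests the variables of this conjunction, rejects if one of them is $0$, and otherwise continues to the other child. By decomposability, no path tests a variable twice. The result is an FBDD of size $O(ns)$.

**SDD and structured DNNF.** A *vtree* is a full binary tree whose leaves are the variables. Let $X_v$ be the set of variables below its node $v$. A DNNF is *structured* by the vtree if, for each AND gate, there is a node with children $v',v''$ such that the two inputs use only $X_{v'}$ and $X_{v''}$ respectively. An SDD at $v$ is a constant, a literal over $X_v$, an SDD at a descendant of $v$, or a disjunction $\bigvee_i(A_i\wedge B_i)$. In the last case, the $A_i$ are SDDs at $v'$ whose sets of models partition $\{0,1\}^{X_{v'}}$, and the $B_i$ are SDDs at $v''$. We do not require the $B_i$ to be distinct.

SDDs are structured DNNFs. So it suffices to start from a structured DNNF of size $s$ for one constraint $f$ and to build small SDDs for all four.

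For every node $v$, the models of $f$ form a union of at most $s$ rectangles with respect to $(X_v,X\setminus X_v)$; see [4, Theorem 1]. The subfunctions induced by assignments to $X_v$ differ only in their threshold, so they form a chain $h_1<\dots<h_k$ under inclusion. For $i\ge2$, choose an assignment $\mathbf a_i$ inducing $h_i$ and a model $\mathbf b_i$ of $h_i$ that is not a model of $h_{i-1}$. Each $(\mathbf a_i,\mathbf b_i)$ is a model of $f$, whereas $(\mathbf a_i,\mathbf b_j)$ is not when $i<j$. No rectangle of the union contains two of these models, so $k\le s+1$. By $(\ast)$ and the cycle, each of the four constraints has at most $4(s+1)$ subfunctions at every node.

Fix one of the four constraints. We adapt the construction of Bova and Szeider [4], using the chain to keep it polynomial. Let the *rank* of an assignment to $X_v$ be the position of its subfunction in the chain at $v$. For an interval $I$ of ranks, possibly empty, let $S_{v,I}$ accept the assignments with rank in $I$. At a leaf this is a literal or a constant. At an internal node, the rank depends only on the ranks $i$ and $j$ at the two children, and it is nondecreasing in $j$. Hence there are intervals $I_i$ with

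$$S_{v,I}=\bigvee_i\big(S_{v',\{i\}}\wedge S_{v'',I_i}\big).$$

This is an SDD decomposition. There are $O(s^2)$ intervals at each node, so the total size is $O(ns^3)$. At the root the subfunctions are constants, so the constraint is one of the $S_{v,I}$. ∎
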